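**Technical Note**

Claude

*Autonomous unpublished manuscript*

# A Short, Self-Contained Proof of the Watkins–Dayan Theorem on Q-Learning

**Abstract.** Watkins and Dayan (1992) showed that tabular Q-learning converges to the optimal action-values with probability 1 in a finite, discounted Markov decision process with bounded rewards. The learning rates must not anticipate the samples, and at each state-action pair they must have an infinite sum and a finite sum of squares.

This note gives a short proof of the full theorem. We divide each error by the largest error seen so far and examine the amount by which the ratio exceeds the discount factor. Squaring and cubing one inequality shows that this excess vanishes, and the theorem follows. The proof uses no comparison process, no separate bound on the iterates, and no martingale or stochastic approximation convergence theorem. It extends to simultaneous updates, to undiscounted tasks in which every policy is absorbed, and to rewards with bounded conditional second moments.

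**Keywords.** Q-learning, reinforcement learning, almost sure convergence, asynchronous stochastic approximation

## 1. Introduction

Q-learning (Watkins, 1989) estimates the optimal action-values of a controlled Markov process from sampled transitions, one table entry at a time. Two things complicate its analysis: each update is noisy, and different entries may be updated at very different speeds.

The established proofs separate these difficulties by building a second process. Watkins and Dayan (1992) construct an artificial decision process that replays past experience, as do Regehr and Ayoub (2021) in their elementary account. Jaakkola, Jordan and Singh (1994) and Tsitsiklis (1994) split off a process that averages the noise. Szepesvári and Littman (1999) compare the learner with one whose targets use the true optimal values. Each then needs a theorem of stochastic approximation to make the second process converge. The recent treatment of Belomestny et al. (2026) likewise relies on martingale convergence. Proofs by differential equations (Borkar & Meyn, 2000) or by a smooth Lyapunov function (Zhang, 2025) place further conditions on the sampling or the rates.

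This note handles both difficulties with one quantity, computed directly from the learner's errors. Its closest precedent is the rescaling by a running maximum with which Tsitsiklis (1994) proves boundedness. Here the rescaling yields convergence as well. Beyond the basic rules of conditional expectation, we use one fact from probability: a series of non-negative random variables is finite with probability 1 if their expectations have a finite sum.

Section 2 states the theorem and section 3 derives it from two lemmas, which are proved in the appendix. Section 4 gives the extensions and compares the proof with earlier ones.

## 2. The task for Q-learning

There are finitely many states and actions, and a discount factor $0\le\gamma<1$. Action $a$ in state $x$ has mean reward $\mathcal R_x(a)$ and leads to state $y$ with probability $P_{xy}[a]$. The optimal action-values are the unique solution of Bellman's equation

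$$Q^*(x,a)=\mathcal R_x(a)+\gamma\sum_y P_{xy}[a]\,V^*(y),\qquad V^*(y)=\max_b Q^*(y,b). \tag{1}$$

In episode $n=1,2,\dots$ the learner has a state $x_n$, an action $a_n$ and a learning rate $\alpha_n$. It then observes a reward $r_n$ and a successor $y_n$. Let $\mathcal F_n$ be the $\sigma$-field generated by $x_n,a_n,\alpha_n$ and all earlier episodes, and write $E_n$ for expectation given $\mathcal F_n$. The samples follow the model in the sense that¹

$$E_n r_n=\mathcal R_{x_n}(a_n),\qquad \text{Prob}[y_n=y\mid\mathcal F_n]=P_{x_ny}[a_n]. \tag{2}$$

States, actions and rates may depend on the past in any way. In particular, $x_{n+1}$ need not equal $y_n$. The reward and the successor may be correlated.

Put $\beta_n(x,a)=\alpha_n$ if $(x,a)=(x_n,a_n)$, and $\beta_n(x,a)=0$ otherwise. From any given table $Q_0$, the learner computes

$$Q_n(x,a)=\bigl(1-\beta_n(x,a)\bigr)Q_{n-1}(x,a)+\beta_n(x,a)\bigl[r_n+\gamma V_{n-1}(y_n)\bigr], \tag{3}$$

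where $V_{n-1}(y)=\max_b Q_{n-1}(y,b)$.

### Theorem (Watkins & Dayan, 1992)

*In the setting above, suppose that $|r_n|\le\mathcal R$ and $0\le\alpha_n\le1$ for all $n$, and that with probability 1*

$$\sum_n\beta_n(x,a)=\infty,\qquad \sum_n\beta_n(x,a)^2<\infty\qquad\text{for all }x,a. \tag{4}$$

*Then, with probability 1, $Q_n(x,a)\to Q^*(x,a)$ for all $x,a$.*²

## 3. The convergence proof

The proof keeps a *record*: the largest error seen anywhere in the table since some starting time. On average, an update pulls an entry's error towards a value whose size is at most $\gamma$ times the record. Meanwhile the other entries may behave badly, but they can only raise the record, which makes this entry's error smaller by comparison. The entries can therefore be treated one at a time, whatever the order of the updates.

Let $\Delta_n=Q_n-Q^*$, and let $\|\cdot\|$ denote the largest absolute entry of a table. Fix a pair $(x,a)$ and write $\beta_n$ for $\beta_n(x,a)$. With $\xi_n=r_n+\gamma V_{n-1}(y_n)-Q^*(x_n,a_n)$, equation 3 becomes

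$$\Delta_n(x,a)=(1-\beta_n)\Delta_{n-1}(x,a)+\beta_n\xi_n. \tag{5}$$

Equations 1 and 2 give $E_n\xi_n=\gamma\sum_yP_{x_ny}[a_n]\,\bigl(V_{n-1}(y)-V^*(y)\bigr)$. Since $|V_{n-1}(y)-V^*(y)|\le\|\Delta_{n-1}\|$, we have

$$|E_n\xi_n|\le\gamma\|\Delta_{n-1}\|,\qquad |\xi_n|\le C\,(1+\|\Delta_{n-1}\|), \tag{6}$$

where $C=1+\mathcal R+2\|Q^*\|$.

Now fix an integer $N\ge1$ and a sign $\sigma=\pm1$. For $n\ge N$, define the record $M_n$, the relative error $z_n$ and the *excess* $u_n$ by

$$M_n=\max\Bigl\{\tfrac1N,\|\Delta_N\|,\dots,\|\Delta_n\|\Bigr\},\qquad z_n=\frac{\sigma\Delta_n(x,a)}{M_n},\qquad u_n=\max\{z_n-\gamma,\,0\}. \tag{7}$$

Thus $|z_n|\le1$ and $0\le u_n\le1$. All three quantities are $\mathcal F_{n+1}$-measurable.

### 3.1. Lemmas

The first lemma describes one step of the excess, and the second gives its limit. Exact statements and complete proofs are in the appendix.

**Lemma A**

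*The excess is bounded by the result of taking a step of order $\beta_n$ from its previous value. When that value is positive, the mean step is at most $-\beta_nu_{n-1}$.*

This is equation 5 divided by the old record. Passing to the new record cannot increase the excess.

**Lemma B**

*With probability 1, $u_n\to0$.*

Squaring the bound of Lemma A shows that $\sum_n\beta_nu_{n-1}^2$ is finite. Cubing it shows that this sum, together with $\sum_n\beta_n^2$, limits the total upward movement of $u_n^3$. So $u_n$ converges, and only the limit 0 is compatible with $\sum_n\beta_n=\infty$.

### 3.2. The theorem

There are countably many choices of $x,a,\sigma,N$, so with probability 1 Lemma B holds for all of them. Fix such a run. The maximum of $z_n$ over the finitely many pairs and signs is $\|\Delta_n\|/M_n$. Hence, for each $N$,

$$\limsup_{n\to\infty}\frac{\|\Delta_n\|}{M_n}\le\gamma<1. \tag{8}$$

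For all large $n$ we therefore have $\|\Delta_n\|<M_n$, which forces $M_n=M_{n-1}$. So the record is eventually constant. It follows that $L=\limsup_n\|\Delta_n\|$ is finite, and equation 8 reads

$$L\le\gamma\max\Bigl\{\tfrac1N,\ \sup_{k\ge N}\|\Delta_k\|\Bigr\}.$$

Letting $N\to\infty$ gives $L\le\gamma L$. Therefore $L=0$. ∎

## 4. Discussions and conclusions

The argument applies to any finite table whose entries satisfy equations 4–6, with $\Delta_{n-1}$ and the rates $\beta_n\in[0,1]$ being $\mathcal F_n$-measurable. This gives both of the extensions that Watkins and Dayan sketch, and a small change gives a third.

*Several updates per episode.* Suppose that a set of pairs is updated in episode $n$. Include this set and its rates in $\mathcal F_n$, and suppose that each updated pair has a sample obeying equation 2. Give each pair its own $\xi_n$, equal to 0 when the pair is not updated. Equations 5 and 6 still hold, so the proof is unchanged. Samples for different pairs need not be independent.

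*No discounting.* Let $\gamma=1$, and let there be absorbing goal states at which rewards are 0 and the table is held at 0. Episodes start at non-goal states, and equation 4 is required only there. Suppose that, from every state and under every policy, a goal is reached within $s$ steps with probability at least $p>0$.

Put $w_0=0$. Let $w_{k+1}(x)=1+\max_a\sum_yP_{xy}[a]w_k(y)$ at non-goal states, and let $w_{k+1}=0$ at goals. Then $w_k(x)$ is the largest expected value of the absorption time truncated at $k$, so it increases to a limit $w(x)\le s/p$. At non-goal states, $w(x)\ge1$ and

$$\sum_yP_{xy}[a]\,w(y)\le w(x)-1\le\rho\,w(x),\qquad\rho=1-p/s.$$

Bellman's operator is thus a contraction in the maximum norm weighted by $w$, and equation 1 has a unique solution vanishing at the goals. Divide $\Delta_n(x,a)$ by $w(x)$ and $\xi_n$ by $w(x_n)$. In these units equation 5 is unchanged, and $|V_{n-1}(y)-V^*(y)|\le w(y)\|\Delta_{n-1}\|$. So equation 6 holds with $\rho$ in place of $\gamma$ and with $C=s/p+\mathcal R+2\|Q^*\|$. The rest of the proof applies with $\rho$ for $\gamma$.

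*Unbounded rewards.* Suppose only that $E_nr_n^2\le\mathcal R^2$. The second bound in equation 6 becomes $E_n\xi_n^2\le C^2(1+\|\Delta_{n-1}\|)^2$, which is the kind of noise condition used by Jaakkola et al. (1994) and Tsitsiklis (1994). In the notation of the appendix, part (iii) of Lemma A becomes $E_nd_n^2\le K^2$, and this is all that B.1 needs.

For B.2, note that $v^3-u^3=3u^2(v-u)+(v+2u)(v-u)^2$. Applying this when $u_n>u_{n-1}$, and using $u_n-u_{n-1}\le\beta_n|d_n|$, shows that equation 11 holds with

$$e_n=3\beta_nu_{n-1}^2|d_n|+3\beta_n^2d_n^2.$$

Equation 10 and the identity $\lambda_nK^2\beta_n^2=\lambda_{n-1}-\lambda_n$ give $\sum_nE[\lambda_ne_n]\le3K+3$. Since $\inf_n\lambda_n>0$ with probability 1, $\sum_ne_n$ is again finite with probability 1, and the rest is unchanged.

Simplicity is partly a matter of judgement, but the savings here can be listed. The shortest earlier route known to us is the comparison argument of Szepesvári and Littman (1999), specialized to bounded rewards. Written out from first principles, it has four parts:

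1. a bound on the iterates;
2. a martingale or supermartingale convergence theorem;
3. the deduction from it that a second learning process converges, with random rates;
4. a contraction argument for the difference between the two processes.

In the present proof, boundedness is a by-product of equation 8, and there is no second process. The martingale theorem, with the upcrossing or maximal inequality behind it, is replaced by the expansion of a cube. The contraction is applied once, with no induction over stages and no stopping times. A reader willing to quote the theorem of Robbins and Siegmund (1971) could end the proof of Lemma B at equation 9. The remaining lines of the appendix are the whole cost of quoting nothing.

The argument is asymptotic and gives no rate of convergence. Like the original theorem, it concerns finite tables and one-step updates.

## Acknowledgments

Several devices are borrowed. Rescaling by a running maximum comes from the boundedness proof of Tsitsiklis (1994), and Jaakkola et al. (1994) use a related rescaling. The weights in B.1 are the normalization of Robbins and Siegmund (1971). Step B.2 is a variant of Proposition 2 of Alber, Iusem and Solodov (1998), which has been used for stochastic gradient methods, for example by Li and Orabona (2019). Proving it with a cube is a discrete form of Tao's (1997) argument that a square-integrable function with bounded derivative tends to 0. What we have not seen elsewhere is the use of the excess in equation 7, through Lemma A, to obtain boundedness and convergence together.

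## Notes

1. The original statement leaves implicit that $\alpha_n$ does not anticipate the outcome of episode $n$. Some such condition is necessary. Take one state, one action and independent fair rewards $\pm1$, with $\alpha_n=1/(n+1)$ when $r_n=1$ and $\alpha_n=0$ otherwise. Equation 4 holds with probability 1, but $Q_n\to1/(1-\gamma)$, whereas $Q^*=0$.
2. Equation 4 is Watkins and Dayan's condition on the rates at successive visits to $(x,a)$, with zeros inserted for the other episodes. The sum of squares may be random, and it need not be bounded by a constant or have finite expectation.

## Appendix

Throughout, $x,a,\sigma,N$ are fixed as in section 3, and $n>N$. Put

$$d_n=\frac{\sigma\xi_n}{M_{n-1}}-z_{n-1},\qquad K=C(N+1)+1.$$

### Lemma A: One step of the excess

$$\text{(i)}\ \ u_n\le|u_{n-1}+\beta_nd_n|,\qquad\text{(ii)}\ \ u_{n-1}E_nd_n\le-u_{n-1}^2,\qquad\text{(iii)}\ \ |d_n|\le K.$$

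*Proof*

(i) We may assume that $u_n>0$, so that $z_n>0$. By $M_n\ge M_{n-1}$ and equation 5,

$$u_n=z_n-\gamma\le\frac{\sigma\Delta_n(x,a)}{M_{n-1}}-\gamma=z_{n-1}-\gamma+\beta_nd_n\le u_{n-1}+\beta_nd_n.$$

(ii) Since $\|\Delta_{n-1}\|\le M_{n-1}$, equation 6 gives $E_nd_n\le\gamma-z_{n-1}$. The right side equals $-u_{n-1}$ whenever $u_{n-1}>0$.

(iii) Since also $1/M_{n-1}\le N$, equation 6 gives $|\xi_n|/M_{n-1}\le C(N+1)$. Finally, $|z_{n-1}|\le1$. ∎

### Lemma B: The excess vanishes

#### B.1 The square

*With probability 1, $\sum_n\beta_nu_{n-1}^2<\infty$.*

*Proof*

Square (i), apply $E_n$, and use (ii) and (iii):

$$E_nu_n^2\le u_{n-1}^2-2\beta_nu_{n-1}^2+K^2\beta_n^2. \tag{9}$$

Hence $2\beta_nu_{n-1}^2\le(1+K^2\beta_n^2)(1+u_{n-1}^2)-E_n(1+u_n^2)$. Define weights $\lambda_N=1$ and $\lambda_n=\lambda_{n-1}/(1+K^2\beta_n^2)$. Each $\lambda_n$ lies in $(0,1]$ and is $\mathcal F_n$-measurable. Multiplying by it and taking expectations gives

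$$2E[\lambda_n\beta_nu_{n-1}^2]\le E[\lambda_{n-1}(1+u_{n-1}^2)]-E[\lambda_n(1+u_n^2)].$$

The right side telescopes and $1+u_N^2\le2$, so

$$\sum_nE[\lambda_n\beta_nu_{n-1}^2]\le1. \tag{10}$$

Thus $\sum_n\lambda_n\beta_nu_{n-1}^2$ is finite with probability 1. The weights can be dropped, because $\inf_n\lambda_n\ge\exp(-K^2\sum_k\beta_k^2)>0$ with probability 1 by equation 4. ∎

#### B.2 The cube

*On every run for which equation 4 and the conclusion of B.1 hold, $u_n\to0$.*

*Proof*

By (i) and (iii), $u_n\le u_{n-1}+K\beta_n$. Cubing, and using $u_{n-1}\le1$ and $\beta_n\le1$, gives

$$u_n^3\le u_{n-1}^3+e_n, \tag{11}$$

where $e_n=3K\beta_nu_{n-1}^2+(3K^2+K^3)\beta_n^2$. By B.1 and equation 4, $\sum_ne_n<\infty$. The sequence $u_n^3+\sum_{k>n}e_k$ is non-negative and non-increasing, so it converges, and hence so does $u_n$. Since $\sum_n\beta_n=\infty$, a positive limit would contradict B.1. ∎
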